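# A short proof of a corrected convergence bound for the tensor randomized extended Kaczmarz method

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper revisits the main convergence theorem of Huang and Zhong for the tensor randomized extended Kaczmarz method under the t-product. The inequality is false as printed. We prove a corrected inequality of the same form, valid for every nonzero coefficient tensor and every initial approximation, by applying one projection lemma twice. The correction concerns the constant and the rate in the second term, and a family of $4\times2\times2$ examples shows that neither can be kept in general. The printed inequality is recovered under two explicit conditions. The same proof covers the block method with fixed partitions.

**Keywords** Tensor equations · T-product · Extended Kaczmarz method · Least squares · Convergence

**Mathematics Subject Classification (2010)** 65F10 · 65F20

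## 1 Introduction

We consider the possibly inconsistent tensor linear system

$$\mathscr A*\mathscr X=\mathscr B, \tag{1}$$

where $0\ne\mathscr A\in\mathbb C^{m\times l\times n}$, $\mathscr B\in\mathbb C^{m\times p\times n}$, and $*$ is the t-product of Kilmer and Martin [1]. Such systems arise in the restoration of blurred and noisy images.

For a consistent matrix system, the randomized Kaczmarz (RK) method converges linearly in expectation [2]. For noisy data, Needell [3] split the error into two orthogonal parts and obtained convergence up to a fixed radius. The randomized extended Kaczmarz method of Zouzias and Freris [4] removes this radius by means of a second sequence, which tends to the least-squares residual. A block version is analyzed in [5]. Du [6] sharpened the analysis of [4] by bounding the second sequence, introducing an auxiliary RK iterate, and unrolling a one-step recurrence. Rates given by an expected projector appear in the work of Gower and Richtárik [7].

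Ma and Molitor [8] carried RK over to the t-product, and Du and Sun [9] analyzed a pseudoinverse-free extended method. Huang and Zhong [10] proposed the tensor randomized extended Kaczmarz (TREK) method and its block variant (TREBK). In the notation of Sect. 3, their main result [10, Theorem 1] asserts that

$$\mathbb E\|\mathscr X^k-\mathscr X_*\|_F^2\le(1-\beta_1)^k\|\mathscr X^0-\mathscr X_*\|_F^2+\frac{\sigma_{\max}^2(\mathbb ER_i)\,(1-\beta_2)^k}{\beta_1}\|\mathscr Z^0\|_F^2. \tag{2}$$

**Inequality (2) is false in general, so it cannot be proved verbatim.** We prove, with no additional hypothesis, a bound that implies (2) after two changes:

- $\sigma_{\max}^2(\mathbb ER_i)$ is replaced by $\mathbb E\,\sigma_{\max}^2(R_i)$;
- $\beta_2$ is replaced by $\min\{\sqrt{\beta_1},\beta_2\}$.

Neither change is enough by itself. The overall rate $\max\{1-\beta_1,1-\beta_2\}$ asserted in (2) is retained.

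The closest analysis known to us is that of Castillo et al. [11, Sect. 2]. They treat a tensor block extended method whose sampled blocks have invertible Gram tensors, after three preliminary lemmas and a convergence horizon estimate. For a related greedy method, Mabiala and Tondji [12] prove a separate lemma for the second sequence and distinguish equal from unequal contraction factors.

Our proof uses the orthogonal splitting of [3, 4], the expected projectors of [7, 8] and the unrolling of [6], and we claim none of these ideas. The simplification is that a single lemma handles both halves of the iteration, after which one telescoping identity gives the form (2). No auxiliary iterate, horizon estimate, case distinction or invertibility assumption is needed.

Section 2 fixes the notation, Sect. 3 states the convergence results, and Sect. 4 gives the counterexamples. Section 5 concludes, and the two theorems are proved in the appendix.

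## 2 Preliminary

We write $\sigma_{\max}$ for the largest singular value of a matrix and $\sigma_{\min}$ for the smallest nonzero one. For a matrix $U$, the relation $U\in\operatorname{range}(M)$ means that all columns of $U$ lie in the range of $M$. The horizontal and lateral slices of $\mathscr A$ are $\mathscr A_{i::}$ and $\mathscr A_{:j:}$.

**Definition 1** The matrix $\operatorname{unfold}(\mathscr A)$ stacks the frontal slices of $\mathscr A$ vertically. The matrix $\operatorname{bcirc}(\mathscr A)$ is the block circulant matrix with first block column $\operatorname{unfold}(\mathscr A)$.

**Definition 2** The t-product, adjoint and Moore–Penrose inverse are determined by

$$\operatorname{unfold}(\mathscr A*\mathscr X)=\operatorname{bcirc}(\mathscr A)\operatorname{unfold}(\mathscr X),$$

$$\operatorname{bcirc}(\mathscr A^*)=\operatorname{bcirc}(\mathscr A)^*,\qquad \operatorname{bcirc}(\mathscr A^\dagger)=\operatorname{bcirc}(\mathscr A)^\dagger .$$

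We omit the product symbol from now on. The map bcirc is multiplicative and unfold preserves the Frobenius norm, so we may work with the matrices in Table 1. The blocks $A_i$ partition the rows of $A$, and $B_i$, $Z_i^k$ are the corresponding rows of $B$, $Z^k$. The blocks $C_j$ partition the columns of $A$.

**Table 1** Matrices associated with the tensors

| Notation | Description |
|---|---|
| $A,\ A_i,\ C_j$ | bcirc of $\mathscr A,\ \mathscr A_{i::},\ \mathscr A_{:j:}$ |
| $B,\ X^k,\ X_*,\ Z^k$ | unfold of $\mathscr B,\ \mathscr X^k,\ \mathscr X_*,\ \mathscr Z^k$ |
| $B_i,\ Z_i^k$ | unfold of $\mathscr B_{i::},\ \mathscr Z^k_{i::}$ |
| $R_i=A_i^\dagger$ | bcirc of $\mathscr A_{i::}^*(\mathscr A_{i::}\mathscr A_{i::}^*)^\dagger$ |
| $P_i=A_i^\dagger A_i$ | bcirc of $\mathscr A_{i::}^*(\mathscr A_{i::}\mathscr A_{i::}^*)^\dagger\mathscr A_{i::}$ |
| $Q_j=C_jC_j^\dagger=(C_j^*)^\dagger C_j^*$ | bcirc of $\mathscr A_{:j:}(\mathscr A_{:j:}^*\mathscr A_{:j:})^\dagger\mathscr A_{:j:}^*$ |

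## 3 Convergence of the tensor randomized extended Kaczmarz method

Since $M^\dagger=M^*(MM^*)^\dagger=(M^*M)^\dagger M^*$ for every matrix $M$, the TREK method can be written as in Algorithm 1. All draws are independent.

> **Algorithm 1** The TREK method [10].
>
> Choose $\mathscr X^0$ (in [10], $\mathscr X^0=0$) and set $\mathscr Z^0=\mathscr B$. For $k=1,2,\dots$:
>
> 1. Draw $j$ with probability $\|\mathscr A_{:j:}\|_F^2/\|\mathscr A\|_F^2$.
> 2. Set $\mathscr Z^k=\mathscr Z^{k-1}-\mathscr A_{:j:}\mathscr A_{:j:}^\dagger\mathscr Z^{k-1}$.
> 3. Draw $i$ with probability $\pi_i=\|\mathscr A_{i::}\|_F^2/\|\mathscr A\|_F^2$.
> 4. Set $\mathscr X^k=\mathscr X^{k-1}-\mathscr A_{i::}^\dagger(\mathscr A_{i::}\mathscr X^{k-1}-\mathscr B_{i::}+\mathscr Z^k_{i::})$.

Put

$$a=\sigma_{\min}(\mathbb EP_i),\qquad b=\sigma_{\min}(\mathbb EQ_j),\qquad c=\max_i\pi_i\,\sigma_{\max}^2(R_i). \tag{3}$$

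The parameters in (2) are $\beta_1=a^2$ and $\beta_2=b^2$. As $\mathbb EP_i$ and $\mathbb EQ_j$ are nonzero averages of orthogonal projectors, $a,b\in(0,1]$. Let

$$\mathscr X_*=\mathscr X^0-\mathscr A^\dagger(\mathscr A\mathscr X^0-\mathscr B)$$

be the least-squares solution of (1) nearest to $\mathscr X^0$. It equals $\mathscr A^\dagger\mathscr B$ if $\mathscr X^0=0$ or if $A$ has full column rank. The next theorem shows that the iterates tend to $\mathscr X_*$, so this is the only possible meaning of the "true solution" in [10].

**Theorem 1** *Let $\mathscr A\ne0$, let $\mathscr B$ and $\mathscr X^0$ be arbitrary, and put $\beta=\min\{a,b^2\}=\min\{\sqrt{\beta_1},\beta_2\}$. For every $k\ge1$, the TREK iterates satisfy*

$$\mathbb E\|\mathscr X^k-\mathscr X_*\|_F^2\le(1-a)^k\|\mathscr X^0-\mathscr X_*\|_F^2+c\,\|\mathscr A\mathscr X_*\|_F^2\sum_{t=1}^k(1-a)^{k-t}(1-b)^t, \tag{4}$$

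*and consequently*

$$\mathbb E\|\mathscr X^k-\mathscr X_*\|_F^2\le\big(1-\sqrt{\beta_1}\big)^k\|\mathscr X^0-\mathscr X_*\|_F^2+\frac{c\,(1-\beta)^k}{\sqrt{\beta_1}}\|\mathscr Z^0\|_F^2. \tag{5}$$

Because $\sqrt{\beta_1}\ge\beta_1$ and $c\le\mathbb E\,\sigma_{\max}^2(R_i)$, inequality (5) implies the corrected form of (2) announced in Sect. 1. Comparing (5) with (2) term by term also gives the following.

**Corollary 1** *If $b^2\le a$, then (2) holds with $\mathbb E\,\sigma_{\max}^2(R_i)$ in place of $\sigma_{\max}^2(\mathbb ER_i)$. If in addition $ac\le\sigma_{\max}^2(\mathbb ER_i)$, then (2) holds exactly as printed.*

For instance, when $n=1$ we have

$$a=b=\frac{\sigma_{\min}^2(A)}{\|A\|_F^2},\qquad c=\frac1{\|A\|_F^2},\qquad \mathbb ER_i=\frac{A^*\mathbf 1}{\|A\|_F^2},$$

where $\mathbf 1$ is the vector of ones. The first condition is then automatic. The second reads $\sigma_{\min}(A)\le\|A^*\mathbf 1\|_2$, which holds if $A$ has nonnegative entries or full row rank.

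The TREBK method [10, Algorithm 2] fixes partitions $\{I_i\}$ of $\{1,\dots,m\}$ and $\{J_j\}$ of $\{1,\dots,l\}$. It runs Algorithm 1 with the subtensors indexed by $I_i$ and $J_j$ in place of single slices.

**Theorem 2** *Let $\mathscr A\neq0$. For any such partitions, the TREBK iterates satisfy (4) and (5), where the constants (3) are formed from $A_i=\operatorname{bcirc}(\mathscr A_{I_i::})$, $C_j=\operatorname{bcirc}(\mathscr A_{:J_j:})$ and the block probabilities.*

The greedy variant in [10] is not considered here.

## 4 Examples

The argument for (2) in [10] lets $\mathscr Z^k$ tend to zero, although its limit is the least-squares residual. It also moves expectations inside singular values, and it unrolls a recurrence with the same factor $(1-\beta_2)^k$ at every step. We now show that the statement itself fails.

Take $n=2$. A tensor $\mathscr T$ then has the Fourier slices $\widehat T_1=\mathscr T_{::1}+\mathscr T_{::2}$ and $\widehat T_2=\mathscr T_{::1}-\mathscr T_{::2}$. The matrix $\operatorname{bcirc}(\mathscr T)$ is unitarily equivalent to $\operatorname{diag}(\widehat T_1,\widehat T_2)$. Products, adjoints and pseudoinverses act slice by slice, and $\|\mathscr T\|_F^2=\frac12(\|\widehat T_1\|_F^2+\|\widehat T_2\|_F^2)$.

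For an integer $s\ge11$ and $r=\sqrt{2s+3}$, define $\mathscr A\in\mathbb R^{4\times2\times2}$ and $\mathscr B\in\mathbb R^{4\times1\times2}$ by

$$\widehat A_1=\begin{bmatrix}s&1\\0&1\\-s&-1\\0&-1\end{bmatrix},\quad \widehat A_2=\begin{bmatrix}0&s+1\\r&0\\0&-s-1\\-r&0\end{bmatrix},\quad \widehat B_1=\begin{bmatrix}s\\0\\-s\\0\end{bmatrix},\quad \widehat B_2=\begin{bmatrix}1\\1\\1\\1\end{bmatrix}.$$

Both $\widehat A_1$ and $\widehat A_2$ have full column rank and no zero row, so all inverses in [10, Theorem 1] exist. The system is inconsistent, since $\widehat B_2$ is orthogonal to the range of $\widehat A_2$. Its unique least-squares solution has Fourier slices $(1,0)^T$ and $0$, so $\|\mathscr X_*\|_F^2=\frac12$. We start from $\mathscr X^0=0$, as in [10].

Both lateral slices have squared norm $s^2+2s+3$, so each is drawn with probability $\frac12$. The probability that $i\in\{2,4\}$ is

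$$q=\frac{s+2}{s^2+2s+3}\in\Big[\frac1{s+1},\frac1s\Big].$$

Consider the event that the first step draws $j=2$ and $i\in\{2,4\}$, and that steps $2,\dots,k$ draw $i\in\{1,3\}$. It has probability $\frac12q(1-q)^{k-1}$. On this event,

$$\widehat B_1-\widehat Z_1^1=\tfrac s2(1,1,-1,-1)^T,\qquad \widehat X_1^1=(0,\tfrac s2)^T.$$

The error in the first Fourier slice after one step is thus $(-1,\frac s2)^T$. The later steps add multiples of $(s,1)^T$, so the inner product of this error with $(-1,s)^T$ remains $1+s^2/2$. By the Cauchy–Schwarz inequality, its squared norm remains at least $(s^2+1)/4$. Therefore

$$\mathbb E\|\mathscr X^k-\mathscr X_*\|_F^2\ge\frac{q(1-q)^{k-1}}2\cdot\frac{s^2+1}8\ge\frac{s-1}{16}\Big(1-\frac1s\Big)^{k-1}. \tag{6}$$

**Example 4.1** (The constant) We have $R_3=-R_1$, $R_4=-R_2$, $\pi_3=\pi_1$ and $\pi_4=\pi_2$. Hence $\mathbb ER_i=0$, and the right side of (2) is at most $\frac12$, whatever rate is used in its second term. For $s=11$ and $k=1$, the left side is at least $\frac58$ by (6). So (2) fails.

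The failure does not depend on a convention for the singular values of a zero matrix. Multiplying $\mathscr A_{3::}$ by $1+\eta$ with $\eta>0$ makes $\mathbb ER_i$ nonzero. The ranks of $A$, $A_i$ and $C_j$ are unchanged, so the violation persists for small $\eta$ by continuity.

**Example 4.2** (The rate) Replace $\sigma_{\max}^2(\mathbb ER_i)$ in (2) by any $K\ge0$ that is independent of $k$ and bounded by a polynomial in $s$. This covers $\mathbb E\,\sigma_{\max}^2(R_i)$ and $\max_i\sigma_{\max}^2(R_i)$, which are at most $1$ because all rows of $\widehat A_1$ and $\widehat A_2$ have norm at least $1$.

The columns of $\widehat A_1$ meet at $45^\circ$ and those of $\widehat A_2$ are orthogonal. The nonzero eigenvalues of $\mathbb EQ_j$ are therefore $(2\pm\sqrt2)/4$ and $\frac12$, so $\beta_2>0$ does not depend on $s$.

The two $2\times2$ Fourier blocks of $\mathbb EP_i$ have eigenvalues in $(0,1]$ and determinants $q(1-q)s^2/(s^2+1)$ and $q(1-q)$. Hence $a\ge q/2$ and $\beta_1\ge(2s+2)^{-2}$.

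Take $k=s$. Since $\|\mathscr Z^0\|_F^2=s^2+2$, the modified right side of (2) is at most

$$\tfrac12+K(2s+2)^2(s^2+2)(1-\beta_2)^s,$$

which tends to $\frac12$ as $s\to\infty$. By (6), the left side is at least $(s-1)/(16e)$, which tends to infinity. So the rate $1-\beta_2$ cannot be kept.

The same computation excludes $\min\{\beta_1^\gamma,\beta_2\}$ in place of $\beta_2$ for every $0<\gamma<\frac12$, because $(1-\beta_1^\gamma)^s\le\exp(-s(2s+2)^{-2\gamma})$ decays faster than any power of $s$. Thus the exponent $\frac12$ in the definition of $\beta$ is optimal.

The example also refutes the TREBK bound [10, Theorem 2], which has the form (2) with $K=\sigma_{\min}^2(\mathbb E\operatorname{bcirc}(\mathscr A_{I_i::}))$. For the row blocks $\{1,3\}$, $\{2,4\}$ and single columns, $a$, $b$ and (6) are unchanged, and $K=O(s^2)$.

## 5 Conclusion

The printed bounds for TREK and TREBK in [10] do not hold in general. Corrected bounds of the same form hold for every nonzero coefficient tensor, with no loss in the overall rate. Both follow from one projection lemma and one telescoping identity.

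## Appendix

### The proof of Theorem 1

**Lemma 1** *Partition the rows of a matrix $M\ne0$ into blocks $M_i$, and draw $i$ with probability $\pi_i$, where $\pi_i>0$ whenever $M_i\ne0$. Put $\Pi_i=M_i^\dagger M_i$. Fix $U\in\operatorname{range}(M^*)$ and a matrix $V$ of the size of $MU$, with corresponding row blocks $V_i$. Then $U'=(I-\Pi_i)U-M_i^\dagger V_i$ lies in $\operatorname{range}(M^*)$, and*

$$\mathbb E\|U'\|_F^2\le\big(1-\sigma_{\min}(\mathbb E\Pi_i)\big)\|U\|_F^2+\max_i\big(\pi_i\sigma_{\max}^2(M_i^\dagger)\big)\|V\|_F^2 .$$

*Proof* The matrix $\Pi_i$ is the orthogonal projector onto $\operatorname{range}(M_i^\dagger)=\operatorname{range}(M_i^*)\subseteq\operatorname{range}(M^*)$. This gives the first claim and, by the Pythagorean theorem,

$$\|U'\|_F^2=\|U\|_F^2-\operatorname{tr}(U^*\Pi_iU)+\|M_i^\dagger V_i\|_F^2 .$$

Now average over $i$. The positive semidefinite matrix $\mathbb E\Pi_i$ has null space $\bigcap_i\operatorname{null}(M_i)=\operatorname{null}(M)$, to which the columns of $U$ are orthogonal. So the mean of the trace is at least $\sigma_{\min}(\mathbb E\Pi_i)\|U\|_F^2$. The mean of the last term is at most $\sum_i\pi_i\sigma_{\max}^2(M_i^\dagger)\|V_i\|_F^2$, and $\sum_i\|V_i\|_F^2=\|V\|_F^2$. ∎

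*Proof of Theorem 1* The residual $N=B-AX_*=(I-AA^\dagger)B$ satisfies $A^*N=0$, so $Q_jN=0$ for all $j$. The errors $U^k=X^k-X_*$ and $V^k=Z^k-N$ therefore obey

$$\begin{aligned}V^k&=(I-Q_j)V^{k-1},& V^0&=AX_*\in\operatorname{range}(A),\\ U^k&=(I-P_i)U^{k-1}-A_i^\dagger V_i^k,& U^0&=A^\dagger(AX^0-B)\in\operatorname{range}(A^*).\end{aligned}$$

At each draw, condition on all earlier draws and apply Lemma 1. Take $(M,U,V)=(A^*,V^{k-1},0)$ in the first line and $(A,U^{k-1},V^k)$ in the second. The lemma preserves the two range conditions and gives

$$\mathbb E\|V^k\|_F^2\le(1-b)\,\mathbb E\|V^{k-1}\|_F^2,\qquad \mathbb E\|U^k\|_F^2\le(1-a)\,\mathbb E\|U^{k-1}\|_F^2+c\,\mathbb E\|V^k\|_F^2 .$$

Iterating yields (4).

Let $\theta$ be the smaller of $1-a$ and $1-b$. The number $\rho=1-\beta$ is at least the larger, and

$$\rho-\theta\ge\max\{a,b\}-b^2\ge\max\{a,b\}(1-b)\ge a(1-b).$$

The first sum below is symmetric in $a$ and $b$, so

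$$a(1-b)\sum_{t=0}^{k-1}(1-a)^{k-1-t}(1-b)^t\le(\rho-\theta)\sum_{t=0}^{k-1}\rho^{k-1-t}\theta^t=\rho^k-\theta^k\le\rho^k .$$

Thus the sum in (4) is at most $(1-\beta)^k/a$. Since $\|AX_*\|_F=\|AA^\dagger B\|_F\le\|Z^0\|_F$, inequality (5) follows. ∎

### The proof of Theorem 2

The preceding proof uses only that the $A_i$ partition the rows of $A$, that the $C_j$ partition its columns, and that every nonzero block has positive probability. All three facts hold for TREBK. ∎
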